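\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lin}{\lambda^{\mathrm{in}}}
\newcommand{\ldr}{\lambda^{\mathrm{dr}}}
\newcommand{\Htop}{H_{\mathrm{top}}}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title{The price of small model uncertainty in long-horizon discrete-time robust stochastic control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the robust control problem in which one noise-adapted control must serve a family of models within distance $\eps$ of a nominal one. The nominal system is time-homogeneous, has compact state, action and noise spaces and invertible Jacobians, satisfies a coupling condition, and has one contracting action. Let the horizon $N\to\infty$ and $\eps\to0$, with $N^{-1}\log(1/\eps)\to r$. We prove that the robust value per step is asymptotically at most $\rho(r)$, the classical optimal average cost under the constraint that the top Lyapunov exponent of the variational equation is at most $r$. If the uniform prior on initial errors is allowed, the value converges to $\rho(r)$ for scalar systems, for monotone systems and for smooth systems of zero entropy. For every smooth system, $\rho(r)$ is then the optimal cost among controls that keep the models together. Thus arbitrarily small ambiguity can change the long-run value by a fixed amount. Under further uniqueness and detectability assumptions we find the horizon at which this begins. An investment example is solved explicitly.
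\end{abstract}

\section{Introduction}
The stochastic maximum principle works with controls adapted to the driving noise; see Peng \cite{P} and Yong and Zhou \cite{YZ}. When the model is known this is no restriction, since the state can be recomputed from the noise. Under model uncertainty it means that one control process drives all candidate models at once. Hu and Wang \cite{HW} obtained a maximum principle for such a problem in continuous time. He \cite{He} treated the discrete-time system
\begin{equation}\label{sys}
x_\gamma(k+1)=b_\gamma(k,x_\gamma(k),u(k))+\sigma_\gamma(k,x_\gamma(k),u(k))B(k+1),\qquad\gamma\in\Gamma,
\end{equation}
with the expected cost maximized over a set $\Lambda$ of priors on $\Gamma$. For convex control domains, \cite{He} gives a variational inequality with a single worst-case prior, proves its sufficiency under convexity, and solves an investment problem with two scenarios.

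These results describe a robust optimizer at a fixed horizon. They do not say how much the ambiguity costs. How accurately must the model be known for the robust problem to be close to the classical one, and what replaces the classical problem otherwise? We study these questions for long horizons.

The answer involves the matrices of the variational equation, which also enter the explicit solution of the adjoint equation in \cite{He}. Along a trajectory of a nominal model $(b,\sigma)$ they are
\[
M(k)=\partial_xb(x(k),u(k))+\sum_{i=1}^d\partial_x\sigma^i(x(k),u(k))B^i(k+1),\qquad Y(T)=M(T-1)\cdots M(0).
\]
For a running cost $f$, put
\begin{equation}\label{Phi}
\Phi(\theta)=\lim_{T\to\infty}\frac1T\inf_u\E\Big[\sum_{k=0}^{T-1}f(x(k),u(k))+\theta\log\|Y(T)\|\Big],\qquad
\rho(r)=\sup_{\theta\ge0}\{\Phi(\theta)-\theta r\}.
\end{equation}
Both functions depend on the nominal model only, and $\Phi(0)$ is the classical optimal average cost. Let $V_N$ be the robust value when all models are within distance $\eps$ of the nominal one. Our main formula is
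\begin{equation}\label{law}
\frac{V_N}{N}\to\rho(r)\qquad\text{as }N\to\infty,\quad\eps\to0,\quad\frac{\log(1/\eps)}{N}\to r .
\end{equation}

We work under assumptions (H1)--(H3) below: compactness and invertible Jacobians, a coupling condition, and one contracting action. Neither the control domain nor the cost has to be convex. There are three contributions.

First, the upper bound in \eqref{law} always holds (Theorem \ref{upper}). If $\Lambda$ contains the uniform prior on initial errors, equality holds for scalar systems, monotone systems and smooth systems of zero entropy. For Jacobians with positive entries, the uniform prior on one unknown constant in the drift is enough. For an arbitrary smooth system with initial errors, $\rho(r)$ is the optimal cost among controls that keep the models together (Theorem \ref{main}). Without that restriction \eqref{law} can fail for chaotic systems (Remark \ref{chaos}), and for them we obtain only bounds.

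Second, in the cases of equality, robust optimizers asymptotically solve the penalized problem in \eqref{Phi}. For scalar systems this adds a logarithmic term to the Hamiltonian, which need not vanish with $\eps$ (Theorem \ref{mp}).

Third, we determine when ambiguity starts to cost something, also for smooth systems of positive entropy (Theorem \ref{crit}). Under uniqueness and detectability assumptions on the classical optimum, and if its top Lyapunov exponent $\chi$ is positive, the critical horizon is $\chi^{-1}\log(1/\eps)$.

State feedback behaves differently. For it, Kara, Raginsky and Y\"uksel \cite{KRY} prove that the average cost is robust to small model errors under ergodicity conditions, and Li and Zhou \cite{LZ} treat static ambiguity by duality. The results closest to ours in spirit concern control over a communication channel: invariance entropy \cite{CK}, the log-determinant bounds of Garcia, Kawan and Y\"uksel \cite{GKY}, and rate--cost tradeoffs \cite{ACK,KH}. There the controller receives new information about the state at each step. Here it has only an initial stock of precision, and the relevant quantity is the norm of $Y$. It is a familiar idea that Lyapunov exponents decide whether two copies of a driven system stay together \cite{PC}. What we add is the exact value of the control problem, in which the exponent is itself controlled.

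Three tools are borrowed. The upper bound uses the drift-plus-penalty method of Neely \cite{N}. The lower bound for smooth systems uses Yomdin's reparametrization argument \cite{Y}, which Burguet \cite{Bu} applied to the exponents of Lebesgue-typical points. The identification of the critical rate follows the occupation measure argument of Furstenberg and Kifer \cite{FK}.

Section 2 states the assumptions and constructs $\Phi$. Section 3 proves the main results, and Section 4 applies them to an investment problem. A geometric lemma is proved in the appendix.

\subsubsection*{Notation.}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the operator norm of a matrix or the supremum norm of a function. Also $\one=(1,\dots,1)^\top$. Constants $C$, $C(\alpha)$ may depend on the nominal data and on the parameters indicated, but never on $N$, $\eps$ or $\gamma$.

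The noise $B(1),B(2),\dots$ is i.i.d.\ with values in a compact set $W\subset\R^d$, and $\mathcal F_k=\sigma\{B(1),\dots,B(k)\}$. The action space $U$ is a compact metric space. The set $\mathcal U$ of admissible controls consists of the sequences $u(0),u(1),\dots$ in $U$ with $u(k)$ measurable with respect to $\mathcal F_k$. An \emph{input sequence} is a deterministic sequence $(a_k,w_k)$ in $U\times W$.

\section{Problem formulation}
Let $X\subset\R^n$ be compact and convex, and let $x_0$ be an interior point. The nominal model is given by
\[
F(x,a,w)=b(x,a)+\sigma(x,a)w,\qquad M(x,a,w)=\partial_xF(x,a,w).
\]
For $z\in X$ and $u\in\mathcal U$, let $x^{z,u}$ solve $x(k+1)=F(x(k),u(k),B(k+1))$ with $x(0)=z$, and let $Y^{z,u}$ be the corresponding matrix product. The following conditions are assumed throughout.
\begin{description}
\item[(H1)] The functions $f,b,\sigma,\partial_xb,\partial_x\sigma$ are continuous on $X\times U$. The map $F$ sends $X\times U\times W$ into the interior of $X$, and $M$ is invertible everywhere.
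\item[(H2)] There are $m\ge1$ and $\beta\in(0,1]$ such that for all $z,z'\in X$ and $u'\in\mathcal U$, some $u\in\mathcal U$ satisfies
$\sup_A|\mathbb P(x^{z,u}(m)\in A)-\mathbb P(x^{z',u'}(m)\in A)|\le1-\beta$.
\item[(H3)] There are $a_\circ\in U$ and $q<1$ such that $\|M(x,a_\circ,w)\|\le q$ on $X\times W$.
\end{description}
Fix $K\ge2$ with $\|M\|,\|M^{-1}\|\le K$. Condition (H2) holds with $m=1$ under \emph{Doeblin's condition}, that is, when all one-step transition laws dominate a common nonzero measure. The next condition is used only where stated.
\begin{description}
\item[(H4)] The $x$-derivatives of $b,\sigma$ of every order exist and are continuous on $X\times U$.
\end{description}

A model $\gamma$ consists of Borel coefficients in \eqref{sys} and an initial state. It has \emph{size at most $\eps$} if, for all $k,x,a,w$,
\[
|x_\gamma(0)-x_0|_\infty\le\eps,\qquad|b_\gamma(k,x,a)+\sigma_\gamma(k,x,a)w-F(x,a,w)|_\infty\le\eps .
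\]
We always take $\eps<1$ so small that the trajectories of such models stay in the interior of $X$. Let $\Gamma$ be a measurable family of models of size at most $\eps$, and let $\Lambda$ be a nonempty set of probabilities on $\Gamma$. The robust problem is
\[
V_N=\inf_{u\in\mathcal U}J_N(u),\qquad J_N(u)=\sup_{\lambda\in\Lambda}\int_\Gamma\E\Big[\sum_{k=0}^{N-1}f(x_\gamma(k),u(k))\Big]\lambda(d\gamma).\tag{$\star$}
\]
A bounded terminal cost would not affect the results. Two priors will be used for lower bounds.
\begin{itemize}
\item Under $\lin$, the coefficients are nominal and $x_\gamma(0)=x_0+\gamma$, with $\gamma$ uniform on $[-\eps,\eps]^n$.
\item Under $\ldr$, we have $x_\gamma(0)=x_0$, $\sigma_\gamma=\sigma$ and $b_\gamma=b+\gamma\one$, with $\gamma$ uniform on $[-\eps,\eps]$.
\end{itemize}
Limits are taken along an arbitrary sequence of problems $(N,\eps,\Gamma,\Lambda)$ such that
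\[
N\to\infty,\qquad\eps\to0,\qquad N^{-1}\log(1/\eps)\to r\in[0,\infty).\tag{R}
\]
By a diagonal argument, the case $r=0$ covers the iterated limit in which first $N\to\infty$ and then $\eps\to0$.

We now check that \eqref{Phi} is well defined. For $\theta\ge0$ set
\[
L_T^\theta(z,u)=\sum_{k=0}^{T-1}f(x^{z,u}(k),u(k))+\theta\log\|Y^{z,u}(T)\|,\qquad v_T^\theta(z)=\inf_{u\in\mathcal U}\E L_T^\theta(z,u).
\]

\begin{lemma}\label{value}
Under (H1) and (H2), $v_T^\theta(z)/T$ converges to a concave Lipschitz function $\Phi(\theta)$, uniformly for $z\in X$ and $\theta$ in bounded sets. Moreover,
\begin{equation}\label{vlow}
v_T^\theta(z)\ge T\Phi(\theta)-C(1+\theta)\qquad\text{for all }T,\theta,z.
\end{equation}
\end{lemma}
\begin{proof}
For fixed $T$ and bounded $\theta$, $L_T^\theta$ is a uniformly continuous function of $\theta$, $z$ and the inputs. Hence $v_T^\theta$ is continuous, and nearly optimal controls can be chosen constant on the cells of a finite Borel partition of the $(\theta,z)$-space. We may therefore concatenate nearly optimal controls. Since the operator norm is submultiplicative, $\bar v_T=\max_zv_T^\theta(z)$ is subadditive in $T$. Thus $\bar v_T/T\to\Phi(\theta):=\inf_T\bar v_T/T$, which is finite.

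Deleting the first $m$ steps changes $L^\theta_{T+m}$ by at most $c=m(\|f\|+\theta\log K)$. Conditioning on $\mathcal F_m$ gives
\[
\Big|v_{T+m}^\theta(z)-\inf_u\E v_T^\theta(x^{z,u}(m))\Big|\le c .
\]
By (H2), the oscillations over $X$ satisfy $\operatorname{osc}v^\theta_{T+m}\le2c+(1-\beta)\operatorname{osc}v^\theta_T$. As $\operatorname{osc}v_T^\theta\le2c$ for $T\le m$, we get $\operatorname{osc}v_T^\theta\le2c/\beta$ for all $T$. This proves \eqref{vlow} and the uniformity in $z$. Finally, $\theta\mapsto v_T^\theta(z)/T$ is concave and has Lipschitz constant at most $\log K$, which gives the remaining claims.
\end{proof}

By (H3), $\Phi(\theta)\le\|f\|+\theta\log q$. So the supremum defining $\rho$ is attained on $(\log q,\infty)$, and there $\rho$ is convex, nonincreasing and continuous. By concavity of $\Phi$,
\begin{equation}\label{rstar}
\rho(r)=\Phi(0)\ \text{ for }r\ge r^*,\qquad\rho(r)>\Phi(0)\ \text{ for }r<r^*,\qquad\text{where }r^*=\Phi'(0+).
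\end{equation}

\section{The price of model uncertainty}
\subsection{Controls with a prescribed growth rate}
The penalty in \eqref{Phi} controls $\log\|Y\|$ only in the mean. Robustness needs a bound on every time interval and for every realization of the noise. We obtain it by letting the multiplier $\theta$ follow the accumulated expansion.

\begin{lemma}\label{construct}
Assume (H1)--(H3), and let $s>\log q$ and $\eta>0$. There are $u\in\mathcal U$ and constants $C=C(s,\eta)$ and $\delta>0$ such that the nominal trajectory $x=x^{x_0,u}$ satisfies, for all $N$,
\begin{equation}\label{c1}
\E\sum_{k=0}^{N-1}f(x(k),u(k))\le N(\rho(s)+\eta)+C,\qquad\|Y^{x_0,u}(N)\|\le Ce^{sN}.
\end{equation}
If $\Sigma:=\eps\sum_{k=0}^Ne^{(s+\eta)k}\le\delta$, then every model of size at most $\eps$ satisfies
\begin{equation}\label{c2}
\max_{k\le N}|x_\gamma(k)-x(k)|\le C\Sigma\qquad\text{for every realization of the noise.}
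\end{equation}
\end{lemma}
\begin{proof}
{\bf Step 1: (The control)} Choose $\bar\theta>0$ with $\|f\|+\bar\theta(\log q-s)\le\rho(s)$. By Lemma \ref{value}, there is $T$ such that $v_T^\theta\le T(\Phi(\theta)+\eta/3)$ on $X$ for all $\theta\le\bar\theta$. Put $D=T(\log K+|s|)$ and $\kappa=\eta/(2D^2)$.

We define $u$ on the blocks $[jT,(j+1)T)$ together with numbers $Q_j\ge0$, starting from $Q_0=0$. Let $\theta_j=\kappa Q_j$. If $\theta_j\le\bar\theta$, use on block $j$ an $\eta/3$-optimal control for $v_T^{\theta_j}(x(jT))$, chosen measurably as in Lemma \ref{value}. Otherwise use $a_\circ$ throughout the block. Then set
\[
A_j=M(jT+T-1)\cdots M(jT),\qquad d_j=\log\|A_j\|-sT,\qquad Q_{j+1}=(Q_j+d_j)^+ .
\]
The nominal trajectory is a function of the noise, so $u\in\mathcal U$.

We have $|d_j|\le D$, and $d_j<0$ whenever $\theta_j>\bar\theta$. By induction, $Q_j\le\bar Q:=\bar\theta/\kappa+D$. Since $d_i\le Q_{i+1}-Q_i$, it follows that
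\begin{equation}\label{window}
\prod_{i=l}^{j-1}\|A_i\|\le e^{\bar Q+sT(j-l)}\qquad\text{for all }l\le j.
\end{equation}
This gives the second bound in \eqref{c1}.

{\bf Step 2: (The cost)} Let $f_j$ be the total running cost on block $j$. In both cases of the construction,
\[
\E[f_j+\theta_jd_j\mid\mathcal F_{jT}]\le T(\rho(s)+2\eta/3).
\]
In the first case this uses $\Phi(\theta_j)-\theta_js\le\rho(s)$, and in the second the choice of $\bar\theta$. From $Q_{j+1}^2\le Q_j^2+2Q_jd_j+D^2$ we obtain
\[
-\theta_jd_j\le\frac\kappa2(Q_j^2-Q_{j+1}^2)+\frac\eta4 .
\]
Summing over the complete blocks, and bounding the last incomplete block by $T\|f\|$, proves the first bound in \eqref{c1}.

{\bf Step 3: (The other models)} Let $G_j$ be the nominal $T$-step map with the inputs realized on block $j$. Its derivative at $x(jT)$ is $A_j$. The derivatives of all such maps are equicontinuous, $\|A_j\|\ge K^{-T}$, and $X$ is convex. So there is a deterministic $\delta_1>0$ such that
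\[
|G_j(y)-G_j(x(jT))|\le e^{\eta T}\|A_j\|\,|y-x(jT)|\qquad\text{if }y\in X,\ |y-x(jT)|\le\delta_1 .
\]
During block $j$, the model $\gamma$ stays within $C_1\eps$ of the nominal trajectory started from $x_\gamma(jT)$, where $C_1=\sqrt nK^T$. Hence $\Delta_j=|x_\gamma(jT)-x(jT)|$ satisfies $\Delta_0\le C_1\eps$, and
\[
\Delta_{j+1}\le e^{\eta T}\|A_j\|\Delta_j+C_1\eps\qquad\text{if }\Delta_j\le\delta_1 .
\]
Put $\delta=\delta_1e^{-\bar Q}/C_1$. If $\Sigma\le\delta$, induction and \eqref{window} give, for $jT\le N$,
\[
\Delta_j\le C_1e^{\bar Q}\eps\sum_{l=0}^je^{(s+\eta)Tl}\le C_1e^{\bar Q}\Sigma\le\delta_1 .
\]
Inside block $j$ the error is at most $K^T\Delta_j+C_1\eps$. This proves \eqref{c2}.
\end{proof}

\begin{remark}
By \eqref{vlow}, a control with $\limsup_NN^{-1}\E\log\|Y(N)\|\le s$ has nominal long-run average cost at least $\rho(s)$. Together with \eqref{c1}, this shows that for $s>\log q$, $\rho(s)$ is the value of the classical problem under this constraint on the Lyapunov exponent.
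\end{remark}

\begin{theorem}[Upper bound]\label{upper}
Assume (H1)--(H3) and (R). There are controls $u_N$ with $\limsup J_N(u_N)/N\le\rho(r)$ and
\[
\max_{k\le N}|x_\gamma(k)-x^{x_0,u_N}(k)|\to0,
\]
uniformly over the noise and over all models of size at most $\eps$.
\end{theorem}
\begin{proof}
For small $\eta>0$, apply Lemma \ref{construct} with $s=r-2\eta>\log q$. Eventually $r-\eta\le N^{-1}\log(1/\eps)-\eta/2$, and then
\[
\Sigma\le\sum_{k=0}^N\eps^{1-k/N}e^{-\eta k/2}\to0
\]
by dominated convergence. By \eqref{c1}, \eqref{c2} and the uniform continuity of $f$, this control satisfies $\limsup J_N/N\le\rho(r-2\eta)+\eta$. Now let $\eta\to0$ sufficiently slowly along the sequence.
\end{proof}

\subsection{The limit of the robust value and the limiting maximum principle}
For a model $\gamma$ and a control $u$, let $Y_\gamma(N)$ be the product of the matrices $M_\gamma(k)=M(x_\gamma(k),u(k),B(k+1))$, and put
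\[
L^\theta_{N,\gamma}(u)=\sum_{k=0}^{N-1}f(x_\gamma(k),u(k))+\theta\log\|Y_\gamma(N)\| .
\]
The \emph{spread} of the models under a prior $\lambda$ is
\[
S_N(u,\lambda)=\frac1N\sum_{k=1}^N\iint\E|x_\gamma(k)-x_{\gamma'}(k)|\,\lambda(d\gamma)\lambda(d\gamma').
\]
Let $R_N(\delta)$ be the least integer with the following property. For each input sequence there are $R_N(\delta)$ sequences $y(1),\dots,y(N)$ in $\R^n$ such that every nominal trajectory with these inputs stays within $\delta$ of one of them at times $1,\dots,N$. The \emph{entropy} of the system is
\[
\Htop=\sup_{\delta>0}\limsup_{N\to\infty}N^{-1}\log R_N(\delta)\le n\log K .
\]
The next lemma says that a smooth system cannot stretch a cube of initial states much beyond unit size unless the trajectories visibly separate.

\begin{lemma}\label{yomdin}
Assume (H1) and (H4), and let $\eta>0$. There are $\delta>0$ and $C=C(\eta)$ such that for all $N$, all $\eps\le\delta/2$, all input sequences and all $y(1),\dots,y(N)\in\R^n$,
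\[
\int e^{-C\tau(\gamma)}\|Y_\gamma(N)\|\,\lin(d\gamma)\le\frac{Ce^{\eta N}}\eps,\qquad\text{where }\tau(\gamma)=\#\{1\le k\le N:|x_\gamma(k)-y(k)|>\delta\}.
\]
\end{lemma}
The proof is in the appendix. We come to the main result.

\begin{theorem}[Limit of the robust value]\label{main}
Assume (H1)--(H3) and (R).
\begin{description}
\item[(i)] We have $V_N/N\to\rho(r)$ in each of the following cases:
\begin{description}
\item[(a)] $\lin\in\Lambda$, and either $n=1$ or all entries of $M$ are nonnegative;
\item[(b)] $\ldr\in\Lambda$, and all entries of $M$ are positive;
\item[(c)] $\lin\in\Lambda$, (H4) holds, and $\Htop=0$.
\end{description}
\item[(ii)] Let $\lin\in\Lambda$ and let (H4) hold. Then $\liminf V_N/N\ge\rho(r+\Htop)$. Moreover,
\[
S_N(u_N,\lin)\to0\qquad\text{implies}\qquad\liminf J_N(u_N)/N\ge\rho(r),
\]
and the controls of Theorem \ref{upper} attain this bound.
\end{description}
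\end{theorem}
\begin{proof}
Let $\lambda$ be the prior named in the case considered, and let $u_N$ be any controls. We prove that, for every $\theta\ge0$,
\begin{align}
\liminf\frac1N\int\E L^\theta_{N,\gamma}(u_N)\,\lambda(d\gamma)&\ge\Phi(\theta),\label{A}\\
\limsup\frac1N\int\E\log\|Y_\gamma(N)\|\,\lambda(d\gamma)&\le r.\label{B}
\end{align}
For the first claim of (ii), $r$ is replaced by $r+\Htop$ in \eqref{B}. For the second, we assume that the spread tends to zero. These two inequalities give $\liminf J_N(u_N)/N\ge\Phi(\theta)-\theta r$. Maximizing over $\theta$ and using Theorem \ref{upper} then proves all the claims.

{\bf Step 1: (Proof of \eqref{A})} Under $\lin$ each $x_\gamma$ is a nominal trajectory, so \eqref{A} follows from \eqref{vlow}.

In case (b), the entries of $M$ lie in $[c_0,K]$ for some $c_0>0$. For a nonnegative matrix $A$ let $|A|_1=\one^\top A\one$, so that $\|A\|\le|A|_1\le n\|A\|$. For nonnegative $A,A'$,
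\[
|AMA'|_1\ge c_0|A|_1|A'|_1\ge\frac{c_0}{nK}|A|_1|MA'|_1 .
\]
Hence $\|PP'\|\ge c_1\|P\|\|P'\|$ for any two products $P,P'$ of values of $M$, where $c_1=c_0/(n^2K)$.

Fix $T$ and cut the horizon into blocks of length $T$. Up to an error $C(T,\theta)$, the functional $L^\theta_{N,\gamma}$ is then at least the sum of the corresponding block functionals, less $\theta|\log c_1|$ per block. When $\eps$ is small in terms of $T$ and $\theta$, the functional of block $j$ differs by at most $1$ from that of the nominal trajectory started at $x_\gamma(jT)$ with the same inputs. By \eqref{vlow}, its conditional expectation given $\mathcal F_{jT}$ is at least $T\Phi(\theta)-C(1+\theta)-1$. So the left side of \eqref{A} is at least $\Phi(\theta)-C(\theta)/T$. Let $T\to\infty$.

{\bf Step 2: (Proof of \eqref{B} in cases (a) and (b))} Fix the noise. The actions do not depend on $\gamma$, so all models receive the same input sequence. This is where the information structure of $(\star)$ enters.

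In case (a), $Y_\gamma(N)$ is the Jacobian of $\gamma\mapsto x_\gamma(N)$, and none of its entries changes sign as $\gamma$ varies. For $n=1$ this holds because $M$ never vanishes. Integrating the entry $(i,j)$ first in $\gamma_j$, we get
\[
\int\|Y_\gamma(N)\|\,\lin(d\gamma)\le\frac{n^2\operatorname{diam}X}{2\eps}.
\]
In case (b), $\partial_\gamma x_\gamma(k+1)=M_\gamma(k)\partial_\gamma x_\gamma(k)+\one$ and $\partial_\gamma x_\gamma(0)=0$. Hence, coordinatewise,
\[
\partial_\gamma x_\gamma(N)\ge M_\gamma(N-1)\cdots M_\gamma(1)\one .
\]
It follows that $\|Y_\gamma(N)\|\le K\one^\top\partial_\gamma x_\gamma(N)$, and again $\int\|Y_\gamma(N)\|\,d\lambda\le C/\eps$. In both cases Jensen's inequality gives \eqref{B}.

{\bf Step 3: (Proof of \eqref{B} under (H4))} Fix $\eta>0$ and the noise, and take $\delta,C$ from Lemma \ref{yomdin}. Each $\gamma$ has $\tau(\gamma)=0$ for one of $R_N(\delta)$ sequences $y$. Therefore
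\[
\int\|Y_\gamma(N)\|\,\lin(d\gamma)\le R_N(\delta)\,Ce^{\eta N}/\eps .
\]
By Jensen's inequality, the left side of \eqref{B} is at most $r+\Htop+\eta$. Letting $\eta\to0$ settles (c) and the first claim of (ii).

For the second claim, apply Lemma \ref{yomdin} with $y=x_{\gamma'}$. Jensen's inequality gives
\[
\int\log\|Y_\gamma(N)\|\,\lin(d\gamma)\le\log\frac C\eps+\eta N+\frac C\delta\sum_{k=1}^N\int|x_\gamma(k)-x_{\gamma'}(k)|\,\lin(d\gamma).
\]
After averaging over $\gamma'$ and the noise, the last term becomes $C\delta^{-1}NS_N(u_N,\lin)=o(N)$. Letting $\eta\to0$ proves \eqref{B}.
\end{proof}

\begin{remark}\label{chaos}
The entropy condition in (c) cannot be dropped. Take $X=[-4,4]^2$, $U=\{0,1\}$, $\sigma=I$, noise uniform on $[-2,2]^2$, and
\[
b(x,0)=x/4,\qquad b(x,1)=(1+x_2/8)(\cos256x_1,\sin256x_1),\qquad f(x,a)=1-a .
\]
All transition densities equal $1/16$ on $[-\frac12,\frac12]^2$, and (H1)--(H4) hold. Clearly $V_N=0$. However, $|\det M|\ge16^{2a-1}$, so $\log\|Y(T)\|\ge\log4\sum_{k<T}(2u(k)-1)$. This gives $\rho(0)\ge\Phi(1/\log16)\ge\frac12$. Here the controller lets the models separate, and the cost does not penalize this.
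\end{remark}

The proof also identifies the problem that robust optimizers solve.

\begin{theorem}[Limiting maximum principle]\label{mp}
In any case of Theorem \ref{main}(i), let $\lambda$ be the prior named there, let $J_N(u_N)=V_N+o(N)$, and let $\theta\ge0$ maximize $\Phi(\theta)-\theta r$. Then
\begin{equation}\label{pen}
\frac1N\int\E L^\theta_{N,\gamma}(u_N)\,\lambda(d\gamma)\to\Phi(\theta).
\end{equation}
Suppose also that $n=1$ and that a continuous function $h_\theta$ solves $\Phi(\theta)+h_\theta(x)=\min_a\mathscr H_\theta(x,a)$, where
\[
\mathscr H_\theta(x,a)=f(x,a)+\E h_\theta(F(x,a,B(1)))+\theta\,\E\log|M(x,a,B(1))| .
\]
Then
\begin{equation}\label{mpeq}
\frac1N\sum_{k=0}^{N-1}\int\E\Big[\mathscr H_\theta(x_\gamma(k),u_N(k))-\min_{a\in U}\mathscr H_\theta(x_\gamma(k),a)\Big]\lambda(d\gamma)\to0 .
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{B}, the upper limit in \eqref{pen} is at most $\rho(r)+\theta r=\Phi(\theta)$. The lower bound is \eqref{A}. If $n=1$, then $\log|Y_\gamma(N)|=\sum_k\log|M_\gamma(k)|$. Moreover,
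\[
h_\theta(F(x_\gamma(k),u_N(k),B(k+1)))=h_\theta(x_\gamma(k+1))+o(1)
\]
uniformly. After telescoping, the left side of \eqref{mpeq} equals the left side of \eqref{pen} minus $\Phi(\theta)$, up to $o(1)$.
\end{proof}

Under Doeblin's condition $h_\theta$ always exists, because the Bellman operator on $C(X)$ contracts the oscillation seminorm \cite[Chapter 3]{HL}. By \eqref{rstar}, the multiplier $\theta$ is positive whenever $r<r^*$, although $\eps\to0$.

\subsection{The critical horizon}
The behaviour in Remark \ref{chaos} is excluded when models that stay apart cannot share their optimal actions. We express this by two assumptions on the classical problem.
\begin{description}
\item[(H5)] There is a continuous $h:X\to\R$ such that
\[
g(x,a)=f(x,a)+\E h(F(x,a,B(1)))-h(x)-\Phi(0)
\]
is nonnegative and, for each $x$, vanishes at exactly one action $a^*(x)$.
\item[(H6)] For every $\delta>0$ there is $l\ge1$ with the following property. If two nominal trajectories have the same input sequence, and $a_k=a^*(x(k))=a^*(x'(k))$ for $k<l$, then $|x(l)-x'(l)|<\delta$.
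\end{description}
Condition (H5) is the average-cost optimality equation with a unique minimizer. The map $a^*$ has a closed graph and is therefore continuous. The detectability condition (H6) holds if $a^*$ is injective. It also holds if the closed-loop maps $x\mapsto F(x,a^*(x),w)$ are uniform contractions.

Let $x^*$ and $Y^*$ correspond to the feedback $a^*$ in the nominal model. Note that $Y^*$ contains no derivative of $a^*$. For a vector $\zeta\ne0$, the pair consisting of $x^*(k)$ and the line spanned by $Y^*(k)\zeta$ is a Feller chain on $X\times\R\mathrm P^{n-1}$. We call it the \emph{projective chain}.

\begin{theorem}[Critical horizon]\label{crit}
Assume (H1)--(H3), (H5), (H6) and (R), and one of the following:
\begin{description}
\item[(a)] (H4) holds and $\lin\in\Lambda$;
\item[(b)] all entries of $M$ are positive, and $\Lambda$ contains the prior with weight $\frac12$ on each of the two models obtained by replacing $b$ with $b\pm\eps\one$.
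\end{description}
Then $V_N/N\to\Phi(0)$ if $r\ge r^*$, and $\liminf V_N/N>\Phi(0)$ if $r<r^*$. If the projective chain has a unique invariant probability, then
\[
r^*=\chi:=\lim_{T\to\infty}T^{-1}\log\|Y^*(T)\|\qquad\text{a.s.}
\]
\end{theorem}
\begin{proof}
{\bf Step 1: (The threshold)} By telescoping and the uniform continuity of $h$,
\begin{equation}\label{tele}
\frac1N\E\sum_{k<N}f(x_\gamma(k),u(k))=\Phi(0)+\frac1N\E\sum_{k<N}g(x_\gamma(k),u(k))+o(1),
\end{equation}
uniformly in $u$ and $\gamma$. So $\liminf V_N/N\ge\Phi(0)$. For $r\ge r^*$, the claim follows from Theorem \ref{upper} and \eqref{rstar}.

Let $r<r^*$, and suppose that $J_N(u_N)/N\to\Phi(0)$ along a subsequence. Let $\lambda$ be the prior in (a) or (b). Then the $\lambda$-average of the $g$-term in \eqref{tele} tends to zero.

Fix $\delta>0$ and take $l$ from (H6). Consider the compact set of pairs of initial states and inputs for which $|x(l)-x'(l)|\ge\delta$. On it, the continuous function $\sum_{k<l}[g(x(k),a_k)+g(x'(k),a_k)]$ is positive, and hence bounded away from zero. So any two nominal trajectories with the same inputs satisfy
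\[
|x(l)-x'(l)|\le\delta+C(\delta)\sum_{k<l}\big[g(x(k),a_k)+g(x'(k),a_k)\big].
\]
Over $l$ steps, a model of size at most $\eps$ stays within $C(l)\eps$ of a nominal trajectory. The same inequality therefore holds for $x_\gamma,x_{\gamma'}$ on every window of length $l$, with an additional uniform $o(1)$. Averaging gives $\limsup S_N(u_N,\lambda)\le\delta$. Hence $S_N(u_N,\lambda)\to0$.

In case (a), Theorem \ref{main}(ii) yields $\Phi(0)\ge\rho(r)$, which contradicts \eqref{rstar}. In case (b), the trajectory with drift $b+\gamma\one$ is coordinatewise nondecreasing in $\gamma$. For $|\gamma|\le\eps$ it therefore lies between $x_{-\eps}$ and $x_\eps$. Since their spread tends to zero and $f$ is uniformly continuous, the average cost of $u_N$ under $\ldr$ also tends to $\Phi(0)$. This contradicts case (b) of Theorem \ref{main}(i), applied with $\Lambda=\{\ldr\}$.

{\bf Step 2: ($r^*\le\chi$)} Let $\pi$ be the invariant probability of the projective chain, and put
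\[
\ell(x,\zeta,a)=\E\log\frac{|M(x,a,B(1))\zeta|}{|\zeta|},\qquad\chi=\int\ell(x,\zeta,a^*(x))\,d\pi .
\]
For a Feller chain on a compact metric space with a unique invariant probability, time averages of a continuous function converge a.s.\ to its integral, from every starting point \cite{Br}. Together with the strong law for bounded martingale differences, this gives $T^{-1}\log|Y^*(T)\zeta|\to\chi$ a.s.\ for each $\zeta\ne0$. Applying this to a basis, we get $T^{-1}\log\|Y^*(T)\|\to\chi$ a.s., and in the mean by boundedness. The feedback $a^*$ has average cost $\Phi(0)$. Thus $\Phi(\theta)\le\Phi(0)+\theta\chi$, and $r^*\le\chi$.

{\bf Step 3: ($r^*\ge\chi$)} Take $\theta_i\downarrow0$. Choose $T_i\ge\theta_i^{-2}$ and controls $u_i$ with
\[
\E L^{\theta_i}_{T_i}(x_0,u_i)\le T_i(\Phi(\theta_i)+\theta_i^2).
\]
Fix a unit vector $\zeta$. Let $\mu_i$ be the average over $k<T_i$ of the joint laws of $x(k)$, the line spanned by $Y(k)\zeta$, and $u_i(k)$. Use $\|Y\|\ge|Y\zeta|$, the definition of $g$, and $\Phi(\theta_i)\le\Phi(0)+\theta_ir^*$ to obtain
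\[
\int g\,d\mu_i+\theta_i\int\ell\,d\mu_i\le\theta_ir^*+(1+2\|h\|)\theta_i^2 .
\]
As $g\ge0$ and $\ell$ is bounded, a weak limit point $\mu$ satisfies $\int g\,d\mu=0$ and $\int\ell\,d\mu\le r^*$. In particular $a=a^*(x)$ $\mu$-a.e. For every continuous $\psi$ on $X\times\R\mathrm P^{n-1}$, telescoping gives
\[
\int\big[\E\psi(F(x,a,B(1)),M(x,a,B(1))\zeta)-\psi(x,\zeta)\big]d\mu_i=O(1/T_i).
\]
So the $(x,\zeta)$-marginal of $\mu$ is invariant for the projective chain, and equals $\pi$. Therefore $\chi=\int\ell\,d\mu\le r^*$.
\end{proof}

\begin{remark}
The loss comes entirely from the information structure. Under (H5), a controller who observed the state could use $a^*(x_\gamma(k))$. By \eqref{tele}, this costs $\Phi(0)+o(1)$ per step in every model and for every $r$. It is not admissible in $(\star)$, because it depends on $\gamma$.
\end{remark}

\section{A long-run robust investment problem}
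Let $x$ be the surplus of a fund over a benchmark. The manager chooses a gearing $e^{\alpha}$ with $\alpha\in[-1,1]$, and a payout $c\in[-4,4]$. Returns saturate, and the drift contains an unknown constant $\gamma$:
\[
x_\gamma(k+1)=e^{\alpha(k)}\varphi(x_\gamma(k))-c(k)+\gamma+B(k+1),\qquad x_\gamma(0)=0,\qquad\varphi(x)=\int_0^xe^{-t^2/2}dt .
\]
The noise takes values in $[-9,9]$ and has a continuous positive density there, with mean zero and variance $\nu<2$. The manager wants to follow the benchmark at full gearing, and the running cost is
\[
f(x,\alpha,c)=x^2+\tfrac12(1-\alpha)^2 .
\]
Without ambiguity, the long-run optimum is $\alpha=1$, $c=e\,\varphi(x)$, with average cost $\nu$.

\begin{theorem}
Assume (R), and put $\chi=1-\nu/2$ and $\theta_r=(\chi-r)^+$. Let $\Lambda$ be the set of all priors on $\Gamma$.
\begin{description}
\item[(i)] If $\Gamma=[-\eps,\eps]$, then $V_N/N\to\nu+\frac12\theta_r^2$. Any controls with $J_N(u_N)=V_N+o(N)$ satisfy
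\[
\frac1N\sum_{k<N}\E\big(\alpha_N(k)-1+\theta_r\big)^2\to0 .
\]
\item[(ii)] If $\Gamma=\{-\eps,\eps\}$, then $V_N/N\to\nu$ if and only if $r\ge\chi$.
\end{description}
\end{theorem}
\begin{proof}
We have $e|\varphi|<4$, so $y=e^\alpha\varphi(x)-c$ satisfies $|y|<8$. Take $X=[-17,17]$. All transition densities are bounded below on $[-1,1]$ by one positive constant. Also $M=e^{\alpha-x^2/2}$ is positive, and is at most $e^{-1}$ when $\alpha=-1$. Thus (H1)--(H3) hold.

For $0\le\theta<2$ and $h_\theta(x)=(1-\theta/2)x^2$, direct computation gives
\[
\mathscr H_\theta(x,\alpha,c)=h_\theta(x)+\nu+\chi\theta-\tfrac12\theta^2+(1-\tfrac\theta2)y^2+\tfrac12(\alpha-1+\theta)^2 .
\]
The last two terms vanish exactly at the admissible action $\alpha=1-\theta$, $c=e^{1-\theta}\varphi(x)$. By telescoping, $\Phi(\theta)=\nu+\chi\theta-\frac12\theta^2$ on $[0,2)$. Since $\Phi$ is concave and $\theta_r<1$, the maximum of $\Phi(\theta)-\theta r$ over all $\theta\ge0$ is attained at $\theta_r$. Hence $\rho(r)=\nu+\frac12\theta_r^2$ and $r^*=\chi$.

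Part (i) follows from case (b) of Theorem \ref{main}(i) and from \eqref{mpeq}. The computation with $\theta=0$ verifies (H5). The optimal feedback is injective, so (H6) holds. Part (ii) follows from Theorem \ref{crit}(b).
\end{proof}

For a standard Gaussian conditioned on $[-9,9]$, we have $\nu\approx1$ and $\chi\approx\frac12$. Ambiguity is then asymptotically free up to about $2\log(1/\eps)$ periods. Over much longer horizons, an interval of possible drifts raises the optimal average cost from about $1$ to about $9/8$, and lowers the optimal $\alpha$ from $1$ to about $\frac12$, even as the interval shrinks to a point.

\appendix
\section*{Appendix: The proof of Lemma \ref{yomdin}}
We adapt Yomdin's argument \cite{Y}, which is elementary for curves. We shall fix an integer $p\ge2$, then an integer $T$, and then $\delta\in(0,1]$. Call a smooth curve $c$ in $X$ \emph{flat} on a compact interval $I$ if
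\[
|I|^j\sup_I|c^{(j)}|\le\delta\qquad\text{for }1\le j\le p .
\]
In particular, $\int_I|c'|\le\delta$.

\medskip\noindent{\bf Step 1: (One block)} Let $G$ be a composition of $T$ maps $F(\cdot,a,w)$, and put $A=K^T$. Let $c$ be flat on $I$. By the chain rule, $(G\circ c)^{(j)}$ equals $DG(c)c^{(j)}$ plus terms that contain at least two derivatives of $c$, with orders adding up to $j$. Hence, if $\delta=\delta(p,T)$ is small enough,
\begin{equation}\label{faa}
|I|^j\sup_I|(G\circ c)^{(j)}|\le A\delta+C(p,T)\delta^2\le2A\delta,\qquad1\le j\le p .
\end{equation}
We claim the following.
\begin{description}
\item[(F1)] $I$ is covered by $D=\lceil2A\rceil$ subintervals on which $G\circ c$ is flat.
\item[(F2)] For each $y\in\R^n$, the set $\{t\in I:|G(c(t))-y|\le\delta\}$ is covered by at most $C_pA^{1/p}$ subintervals on which $G\circ c$ is flat. Here $C_p$ does not depend on $T$.
\end{description}
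For (F1), cut $I$ into $D$ equal parts and use \eqref{faa}.

For (F2), cut $I$ into $\lceil(2A)^{1/p}\rceil$ equal parts $I'$. On each of them, $|I'|^p|(G\circ c)^{(p)}|\le\delta$. So the Taylor polynomial $P$ of $G\circ c$ of degree $p-1$ at an endpoint of $I'$ satisfies
\[
|I'|^j\sup_{I'}|(G\circ c-P)^{(j)}|\le\delta,\qquad0\le j\le p .
\]
The part of the set in (F2) that lies in $I'$ is contained in $\{t\in I':|P(t)-y|^2\le4\delta^2\}$. This is a union of at most $2p$ compact intervals $I''$, possibly points. All norms on the polynomials of degree less than $p$ on $[0,1]$ are equivalent. Applying this to $P-y$ after rescaling $I''$, we get $|I''|^j\sup_{I''}|P^{(j)}|\le C(p)\delta$ for $1\le j\le p$. Therefore
\[
|I''|^j\sup_{I''}|(G\circ c)^{(j)}|\le(C(p)+1)\delta .
\]
Cutting each $I''$ into $\lceil C(p)+1\rceil$ equal parts proves (F2).

Now choose $p$ with $p^{-1}\log K<\eta$. Then choose $T$ with $C_pK^{T/p}\le e^{\eta T}-1$, and finally $\delta$ as required for \eqref{faa}.

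\medskip\noindent{\bf Step 2: (Iteration)} Let $j_N=\lfloor N/T\rfloor$ and
\[
\mathcal S(\gamma)=\{1\le j\le j_N:|x_\gamma(jT)-y(jT)|>\delta\}.
\]
Fix $i\le n$ and all coordinates of $\gamma$ except $t=\gamma_i\in[-\eps,\eps]$. Put $c_j(t)=x_\gamma(jT)$. The segment $c_0$ is flat, because $2\eps\le\delta$.

Given $\mathcal S\subset\{1,\dots,j_N\}$, apply (F1) at the steps $j\in\mathcal S$ and (F2) at the other steps. This covers $\{t:\mathcal S(\gamma)=\mathcal S\}$ by at most $D^{|\mathcal S|}(e^{\eta T}-1)^{j_N-|\mathcal S|}$ intervals on which $c_{j_N}$ is flat. By the binomial theorem,
\[
\int_{-\eps}^\eps D^{-|\mathcal S(\gamma)|}\,|c_{j_N}'(t)|\,dt\le\delta\sum_{\mathcal S}(e^{\eta T}-1)^{j_N-|\mathcal S|}=\delta e^{\eta Tj_N}\le e^{\eta N}.
\]
The vector $c'_{j_N}(t)$ is the $i$th column of $Y_\gamma(j_NT)$. Integrate over the other coordinates, sum over $i$, and use $\|Y_\gamma(N)\|\le K^T\|Y_\gamma(j_NT)\|$. This gives
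\[
\int D^{-|\mathcal S(\gamma)|}\,\|Y_\gamma(N)\|\,\lin(d\gamma)\le\frac{nK^Te^{\eta N}}{2\eps}.
\]
Since $|\mathcal S(\gamma)|\le\tau(\gamma)$, the lemma holds with $C=\max\{\log D,nK^T\}$.\ \rule{0.5em}{0.5em}

\end{document}
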